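# ALMOST SURE LIMITS OF NONPARAMETRIC REGRESSION QUANTILES IN THE TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine almost sure limit sets of local polynomial quantile regression estimators, of any degree and in any dimension $d$, when the level $\alpha_n$ tends to zero. We assume iid data, a slowly oscillating level and bandwidth $\delta_n$, negligible bias, and a local scaling limit for the conditional tail. The answer depends on how the tail count $n\delta_n^d\alpha_n$ compares with $\ell_n$, which equals $\log\log n$ at a point and $\log\log n+d\log(1/\delta_n)$ over a cube. If the count dominates, the limit set is an ellipsoid. If the two are proportional, it is given by an entropy constraint on the cubature formulas of the kernel. If the count is of smaller order, we find the limit set at a power-law endpoint, under a nondegeneracy condition that is automatic for $d=1$ or degree at most one. If this smaller count still diverges, we also find the limit set for exponential-type tails and the exact logarithmic rate of explosion for heavy tails. Finally, for $\alpha_n=n^{-\tau}$ and a pointwise Hölder class scaled to the tail, we find the smallest almost sure error constant that any estimator of a quantile or its derivatives can guarantee. Regression quantiles come arbitrarily close to it.

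## 1. Introduction

Regression quantiles (Koenker and Bassett, 1978) are often wanted at levels where a smoothing window holds few observations beyond the fitted curve. Ichimura, Otsu and Altonji (2019), hereafter IOA, analyzed the local and global estimators of Chaudhuri (1991a, b) when $\alpha_n\to0$ and $n\delta_n^d\alpha_n\to\infty$. They gave a normal limit and almost sure upper bounds of Gaussian form. Their work raises three questions. How far into the tail does the Gaussian form persist? What replaces it? Can another estimator do better?

We answer the first two for iid data, slowly oscillating tuning sequences, negligible bias, and tails with a local scaling limit. The dividing line is $n\delta_n^d\alpha_n\asymp\ell_n$. Here $\ell_n=\log\log n$ for the local estimator, and $\ell_n\asymp\log n$ for the global estimator with a polynomial bandwidth.

Above the line we obtain exact constants (Theorem 1). On the line the limit set is no longer an ellipsoid and depends on the extreme value index (Theorem 2). Below the line, a power-law endpoint produces errors whose size does not depend on $\alpha_n$, and we identify their limit set under a nondegeneracy condition (Theorem 3). This shows that the uniform rate in IOA's Theorem 2 fails on part of the range their assumptions allow. For unbounded support and a diverging count below the line, we find the limit set for exponential-type tails and the rate of explosion for heavy tails (Theorem 4).

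We answer the third question at a point, for $\alpha_n=n^{-\tau}$ and a Hölder class scaled to the tail. No estimator can remove the iterated logarithm, or beat the infimum over kernels of the constants achieved by regression quantiles (Theorem 5).

For sample quantiles, the first two questions were settled by Kiefer (1972). Deheuvels and Mason (1990, 1995) gave functional laws, with entropy balls as limit sets, for tail and local empirical processes. Exact laws of Gaussian type appear in Arcones (1997) and Einmahl and Mason (2000). Our Lemma 1 is a version of these laws, and Theorem 1 follows that tradition. A fitted polynomial, however, is not an order statistic, so the quantile transformation does not reduce the problem to uniform data. Our approach rests on the fact that the observations below the fit form an approximate cubature formula for the kernel. A polynomial is a limit of the fit when such a formula can be placed under it at an information cost of at most $\ell_n$.

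Distribution theory for tail regression quantiles is developed by Chernozhukov (1998, 2005), Hall and Van Keilegom (2009), and Daouia, Gardes and Girard (2013). Uniform rates are known at central levels (Kong, Linton and Xia, 2010; Guerre and Sabbah, 2012) and at the boundary (Drees, Neumeyer and Selk, 2019; Selk, Tillier and Marigliano, 2022). We know of no earlier almost sure limit sets for tail fits of positive degree.

The constant in Theorem 4 (ii) reflects the link between tail behavior and breakdown found by He, Jurečková, Koenker and Portnoy (1990). Theorem 5 is a pointwise, almost sure counterpart of the sup-norm theorems of Korostelev (1993) and Donoho (1994), and it uses the extremal weights of Sacks and Ylvisaker (1978). Duchi and Haque (2024) give iterated logarithm lower bounds for time-uniform parametric estimation.

Section 2 fixes notation, Section 3 states and discusses the theorems, and Appendix A proves them.

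## 2. Setup and estimators

Let $(Y_i,X_i)$, $i\ge1$, take values in $\mathbb R\times\mathbb R^d$, with conditional distribution function $F_Y(\cdot|x)$ and conditional quantiles $\theta_\alpha(x)$. Put $\mathbb W=[-1,1]^d$. Unmarked integrals are Lebesgue integrals over $\mathbb W$. Let $\Pi$ be the space of polynomials of degree at most $m$, with norm $\|p\|=\max_{\mathbb W}|p|$. For a center $x$, write $W_i=(X_i-x)/\delta_n$ and take any
$$\hat p_{n,x}\in\arg\min_{p\in\Pi}\sum_{i=1}^nK(W_i)\,\rho_{\alpha_n}(Y_i-p(W_i)),\qquad \rho_\alpha(v)=(\alpha-\mathbb I\{v\le0\})v. \tag{2.1}$$
The local estimator of $D^u\theta_{\alpha_n}(x)$ is $\widehat{D^u\theta}_{\alpha_n}(x)=\delta_n^{-|u|}D^u\hat p_{n,x}(0)$. The global estimator divides a cube into subcubes with side proportional to $\delta_n$ and uses on each the polynomial fitted at its center. To treat both, we let $x$ range over a set $\mathbb X_n\subset\mathbb X$.

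* **Local case:** $\mathbb X_n=\mathbb X$ is one point, and $\ell_n=\log\log n$.
* **Global case:** $\mathbb X=[-1,1]^d$, every point of $\mathbb X$ is within $C\delta_n$ of $\mathbb X_n$, and $\ell_n=\log\log n+d\log(1/\delta_n)$. The choice $\mathbb X_n=\mathbb X$ is allowed.

We suppress $x$ from now on. Given a nonrandom centering $\pi_n\in\Pi$ and scale $\sigma_n>0$, define
$$k_n=n\delta_n^d\alpha_nf_X(x),\qquad r_n=\frac{\ell_n}{k_n},\qquad \Delta_n=\frac{\hat p_n-\pi_n}{\sigma_n},\qquad \Lambda_n(w,v)=\frac{F_Y(\pi_n(w)+\sigma_nv\,|\,x+\delta_nw)}{\alpha_n},$$
where $f_X$ is the density of $X$.

Fix $x_0\in\mathbb X$. A *path* is a sequence $(n_j,x_j)$ with $n_j\to\infty$, $x_j\in\mathbb X_{n_j}$ and $x_j\to x_0$. Limits in our assumptions are taken along all paths, uniformly in $w\in\mathbb W$. We write $\Delta_n\rightsquigarrow S$ if, almost surely, $\Delta_n$ is bounded along every path and the set of its limits along paths is exactly $S$.

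The *cubature formulas* of $K$ are the elements of
$$\mathcal M=\Big\{\text{measures }\nu\ge0\text{ on }\mathbb W:\ \int g\,d\nu=\int Kg\ \text{ for all }g\in\Pi\Big\}.$$

## 3. Asymptotic properties of estimators

Three assumptions are maintained throughout.

**Assumption D.** *The observations are iid. On a neighborhood of $\mathbb X$, $f_X$ is positive and continuous, and each $F_Y(\cdot|x)$ is continuous.*

**Assumption K.** *$K$ is a density that vanishes outside $\mathbb W$, is Lipschitz on $\mathbb W$, and is positive in its interior.*

**Assumption R.** *$\alpha_n\to0$, $\delta_n\to0$ and $n\delta_n^d/\ell_n\to\infty$. Also $\alpha_{n'}/\alpha_n\to1$ and $\delta_{n'}/\delta_n\to1$ whenever $n\to\infty$ and $n'/n\to1$.*

Theorems 1–4 each add a condition on $\Lambda_n$, whose parameters may depend on $x_0$. To interpret these conditions, consider
$$Y=\mu(X)+\varsigma(X)Y_0, \tag{3.1}$$
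where $Y_0\sim F_0$ is independent of $X$ and $\varsigma>0$ is continuous. For constants $y_n$ and $c_n>0$, take $\sigma_n=\varsigma(x)c_n$. Suppose the bias is negligible, in the sense that $(\mu+\varsigma y_n)(x+\delta_nw)=\pi_n(w)+o(\sigma_n)$. Then
$$\Lambda_n(w,v)=F_0\big(y_n+c_n(v+o(1))\big)/\alpha_n,$$
so each condition becomes a statement about the tail of $F_0$.

The null sets in our upper bounds do not depend on $x_0$. Hence, if a theorem gives $\Delta_n\rightsquigarrow S(x_0)$ at every $x_0\in\mathbb X$, compactness yields, for every seminorm $N$ on $\Pi$,
$$\limsup_{n\to\infty}\sup_{x\in\mathbb X_n}N(\Delta_n)=\sup_{x_0\in\mathbb X}\max_{p\in S(x_0)}N(p)\quad\text{a.s.}$$
This gives exact sup-norm constants.

### 3.1. Large tail counts

Let $\gamma_n=\sqrt{2r_n}$.

**Assumption F1.** *$r_n\to0$, and $\{\Lambda_n(w,v)-1\}/\gamma_n\to v$ for every $v\in\mathbb R$.*

In (3.1), take $y_n=F_0^{-1}(\alpha_n)$ and $c_n=\gamma_n\alpha_n/F_0'(y_n)$. The tail condition holds if $F_0'(y_n+O(c_n))/F_0'(y_n)\to1$, as it does for the beta, normal and Student laws.

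**Theorem 1** (Large counts)**.** *Under Assumptions D, K, R and F1,*
$$\Delta_n\rightsquigarrow S_1=\Big\{p\in\Pi:\ \int Kgp\le\|Kg\|_2\ \text{ for all }g\in\Pi\Big\}.$$

Let $K_u=Kg_u$ be the equivalent kernel, where $g_u\in\Pi$ is defined by $\int K_up=D^up(0)$ for all $p\in\Pi$. Let $\phi_n=f_Y(\theta_{\alpha_n}(x)|x)$ be the conditional density at the quantile. If $\pi_n$ is the Taylor polynomial of $w\mapsto\theta_{\alpha_n}(x+\delta_nw)$ and $\sigma_n=\gamma_n\alpha_n/\phi_n$, the local case gives
$$\limsup_{n\to\infty}\sqrt{\frac{n\delta_n^{d+2|u|}\phi_n^2f_X(x_0)}{2\alpha_n\log\log n}}\ \Big|\widehat{D^u\theta}_{\alpha_n}(x_0)-D^u\theta_{\alpha_n}(x_0)\Big|=\|K_u\|_2\quad\text{a.s.}$$

### 3.2. Critical tail counts

For $\xi\in\mathbb R$, let $\Lambda(v)=(1-\xi v)_+^{-1/\xi}\in[0,\infty]$, read as $e^v$ if $\xi=0$. Let
$$H(h,\lambda)=h\log(h/\lambda)-h+\lambda,$$
with $H(0,\lambda)=\lambda$, $H(h,\infty)=\infty$, and $H(h,0)=\infty$ for $h>0$.

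**Assumption F2.** *$r_n\to r\in(0,\infty)$, and $\Lambda_n(w,v)\to\Lambda(v)$ for every $v\in\mathbb R$.*

In (3.1), the tail condition holds, with the usual norming constants, whenever $F_0$ is in the minimum domain of attraction with index $\xi$.

**Theorem 2** (Critical counts)**.** *Under Assumptions D, K, R and F2, $\Delta_n\rightsquigarrow S_2$. Here $p\in S_2$ if and only if there are $\nu\in\mathcal M$ and a function $h\ge0$ such that*
$$d\nu=Kh\,dw\ \text{ on }\{\Lambda(p)<\infty\},\qquad \int H(h,\Lambda(p))\le r. \tag{3.2}$$

The function $\Lambda(p)$ is the expected intensity of observations under the curve $p$, and $h$ is the realized intensity. If $\xi>0$, the curve may touch the height $1/\xi$, where the expected intensity becomes infinite. Mass of $\nu$ at such contact points has no cost.

For the uniform kernel and $m=0$, (3.2) reads $2^d\{\Lambda(p)-1-\log\Lambda(p)\}\le r$, which is Kiefer's condition. For the uniform kernel, $\xi=0$ and any $m$, the choice $h=1$ is optimal, and $S_2=\{p:\int(e^p-1-p)\le r\}$.

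### 3.3. Small tail counts: bounded support case

**Assumption F3.** *$r_n\to\infty$. For some $a>0$, $\Lambda_n(w,v)/r_n\to v^a$ for every $v>0$. For every $v<0$, eventually $\Lambda_n(\cdot,v)=0$.*

In (3.1), the tail condition holds if $F_0$ has lower endpoint $0$ and varies regularly there with index $a$. One takes $y_n=0$ and $c_n=F_0^{-1}(\ell_n/(n\delta_n^df_X(x)))$. This normalization does not involve $\alpha_n$. The count $k_n$ may diverge, stay bounded or tend to zero, so extreme orders are included.

**Assumption G.** *If $\nu\in\mathcal M$, and $g\in\Pi$ vanishes on the support of $\nu$ and is nonnegative on a neighborhood of it in $\mathbb W$, then $g=0$.*

**Theorem 3** (Small counts: Bounded case)**.** *Suppose Assumptions D, K, R and F3 hold, and let*
$$S_3=\Big\{p\in\Pi:\ \int p_+^a\le1,\ \text{ and some }\nu\in\mathcal M\text{ is supported on }\{p\ge0\}\Big\}.$$

* **(i)** *Almost surely, $\Delta_n$ is bounded along every path, its limits lie in $S_3$, and they include every $p\in S_3$ that is nonnegative on $\mathbb W$.*
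* **(ii)** *If Assumption G holds, then $\Delta_n\rightsquigarrow S_3$.*
* **(iii)** *Assumption G holds if $d=1$ or $m\le1$. For other $(d,m)$, it holds whenever the vector of moments of $K$ of orders $1$ to $m$ lies outside a fixed Lebesgue null set.*

For local linear fits with a symmetric kernel, $S_3=\{p:\int p_+^a\le1,\ p(0)\ge0\}$.

As an example, let $Y$ be uniform on $[0,1]$ and independent of $X$, which is uniform on $[-2,2]^d$. Take $\delta_n\sim n^{-1/(2d)}$ and $n\delta_n^d\alpha_n=\sqrt{\log n}$. Here $\theta_\alpha=\alpha$, $\phi_n=1$, there is no bias, and $n\delta_n^d\alpha_n/\log\log n\to\infty$. So the hypotheses of IOA's Theorem 2 hold, and that theorem asserts a uniform error of order $(\log n)^{3/4}/(n\delta_n^d)$. By Theorem 3 (i), the error exceeds a fixed positive multiple of $\log n/(n\delta_n^d)$ infinitely often. Their uniform rate therefore needs a further condition on the count.

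### 3.4. Small tail counts: unbounded support case

**Assumption F4.** *$r_n\to\infty$, $k_n\to\infty$, and one of the following holds for every $v>0$:*

* *(a) $r_n^{-1}\log\Lambda_n(w,-v)\to-v$ and $\Lambda_n(w,v)/r_n\to\infty$;*
* *(b) $r_n^{-1}\log\Lambda_n(w,-e^{vr_n})\to-v/\xi$ and $\Lambda_n(w,e^{vr_n})/r_n\to\infty$, where $\xi>0$.*

In (3.1), part (a) holds if $F_0(y)\sim Ce^y$ as $y\to-\infty$, with $y_n=F_0^{-1}(\alpha_n)$ and $c_n=r_n$. It holds for the normal law, with $c_n=r_n/|y_n|$, if $r_n=o(\log(1/\alpha_n))$. Part (b) holds if $F_0$ varies regularly at $-\infty$ with index $-1/\xi$, with $y_n=0$ and $c_n=|F_0^{-1}(\alpha_n)|$.

**Theorem 4** (Small counts: Unbounded case)**.** *Suppose Assumptions D, K and R hold.*

* **(i)** ***Exponential-type tails:*** *Under Assumption F4 (a),*
$$\Delta_n\rightsquigarrow S_4=\Big\{p\in\Pi:\ p\le0\text{ on }\mathbb W,\ \int_{\{p<0\}}\frac{|p|}{K}\,d\nu\le1\text{ for some }\nu\in\mathcal M\Big\}.$$
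* **(ii)** ***Heavy tails:*** *Under Assumption F4 (b), almost surely the supremum over paths of $\limsup r_n^{-1}\log\|\Delta_n\|$ equals $\xi/\kappa$, where*
$$\kappa=\min\Big\{\frac{\int Kg}{\max_{\mathbb W}Kg}:\ g\in\Pi\setminus\{0\},\ g\ge0\text{ on }\mathbb W\Big\}.$$

For the uniform kernel, $S_4=\{p\le0:\int|p|\le1\}$.

In part (ii), about $\kappa k_n$ outliers suffice to carry the fit away. For the uniform kernel, $2^d\kappa$ equals $1$ if $m=0$ and $1/2$ if $m=1$. Thus, on a logarithmic scale, passing from a constant to a linear fit squares the worst relative error. If also $d=1$, the inequality of Lukács (1918) gives $2\kappa=1/\lfloor(m+2)^2/4\rfloor$.

### 3.5. Optimality among all estimators

Consider the local case. Fix $f_X$, $m<s\le m+1$, $L>0$, $|u|\le m$, and $\alpha_n=n^{-\tau}$ with $0<\tau<1$. Put $\sigma(\alpha)=\alpha/f_Y(\theta_\alpha(x_0)|x_0)$. Let $\mathcal P$ be the class of laws with a conditional density $f_Y$ such that:

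1. $f_Y(\theta_\alpha(x)+v\sigma(\alpha)|x)/f_Y(\theta_\alpha(x_0)|x_0)\to1$ as $(\alpha,x,v)\to(0,x_0,0)$;
2. there are $T_\alpha\in\Pi$ with $|\theta_\alpha(x)-T_\alpha(x)|\le L\sigma(\alpha)|x-x_0|^s$ for all $(\alpha,x)$ near $(0,x_0)$.

Smoothness is thus measured in units of the local spread $\sigma(\alpha)$. We read $D^u\theta_\alpha(x_0)$ as $D^uT_\alpha(x_0)$. Set
$$\delta_n=\Big(\frac{2\log\log n}{n\alpha_nf_X(x_0)}\Big)^{1/(2s+d)},\qquad A=\max\Big\{D^up(0):\ p\in\Pi,\ \int_{\mathbb R^d}(|p(w)|-L|w|^s)_+^2\,dw\le1\Big\}.$$
For estimators $\hat T_n$ based on the first $n$ observations, let
$$\mathcal E(\hat T)=\limsup_{n\to\infty}\frac{|\hat T_n-D^u\theta_{\alpha_n}(x_0)|}{\sigma(\alpha_n)\,\delta_n^{s-|u|}}.$$

**Theorem 5** (Almost sure minimax constant)**.**

* **(i)** *For every $A'>A$ there is a kernel, satisfying Assumption K with $\mathbb W$ replaced by a possibly larger cube, whose local estimator has $\mathcal E\le A'$ a.s. under every law in $\mathcal P$.*
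* **(ii)** *For every $A'<A$ and every sequence of estimators, there is a law in $\mathcal P$ under which $\mathcal E\ge A'$ a.s.*

The law in part (ii) does not change with $n$. For $d=m=1$, $s=2$ and $u=0$, we have $A=(15/16)^{2/5}L^{1/5}$, and a suitably scaled Epanechnikov kernel attains it.

## Appendix A. Proofs

Put $K_i=K(W_i)$, $V_i=(Y_i-\pi_n(W_i))/\sigma_n$ and $U_i=F_Y(Y_i|X_i)$. Given $X_i$ near $\mathbb X$, $U_i$ is uniform on $(0,1)$. Unmarked sums run over $i\le n$ with $W_i\in\mathbb W$. The law of one observation is $P$, and $c,C$ are generic positive constants.

### A.1. Lemmas

**Lemma 1.** *Almost surely, the following hold for all the functions indicated, uniformly in $x\in\mathbb X$.*

* *(i) For $g\in\Pi$, $\alpha_n\sum K_ig(W_i)=k_n\{\int Kg+o(1)\}$.*
* *(ii) Let $a_n=\ell_n/(n\delta_n^d)$, or let $a_n=\alpha_n$ if $k_n=O(\ell_n)$. For bounded Riemann integrable $\Phi$ with compact support in $\mathbb W\times[0,\infty)$,*
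$$\sum\Phi(W_i,U_i/a_n)\le n\delta_n^da_nf_X(x)\iint(e^\Phi-1)\,dw\,dt+(1+o(1))\ell_n.$$
* *(iii) If $r_n\to\infty$, then $\sum\log_+(\alpha_n/U_i)\le(1+o(1))\ell_n$.*
* *(iv) If $r_n\to0$, then $Z_n(g)=(k_n\gamma_n)^{-1}\sum K_ig(W_i)(\mathbb I\{U_i\le\alpha_n\}-\alpha_n)$ satisfies $|Z_n(g)|\le\|Kg\|_2+o(1)$ for $g\in\Pi$. Moreover, for continuous $\psi\ge0$ and $h$ on $\mathbb W$,*
$$\frac1{k_n\gamma_n}\sum\psi(W_i)\big(\mathbb I\{U_i\le\alpha_n(1+\gamma_nh(W_i))\}-\mathbb I\{U_i\le\alpha_n\}\big)\to\int\psi h.$$

*Proof. Step 1: Blocking.* By linearity, monotonicity and approximation from countable families, it suffices to treat fixed functions, with $\psi$ and $h$ Lipschitz on $\mathbb W$.

Fix a small $\eta>0$. By Assumption R there is a geometrically growing sequence $n_j$ such that, for large $j$ and $n_{j-1}<n\le n_j$, each of $n,\delta_n,\alpha_n,a_n,\ell_n$ is within a factor $1\pm\eta$ of its value at $n_j$. Cover $\mathbb X$ by at most $C_\eta e^{\ell_{n_j}}/\log n_j$ cubes of side $\eta\delta_{n_j}$. A *cell* is a block of sample sizes together with one such cube. Primes denote values at $n_j$ and at a fixed center $x'$ in the cube.

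For $\varepsilon>0$ we have $\sum_je^{-\varepsilon\ell_{n_j}}/\log n_j<\infty$. So a bound that fails on each cell with probability $O(e^{-(1+\varepsilon)\ell'})$ holds a.s. on all cells with $j$ large. In each part we finally let $\eta,\varepsilon\downarrow0$.

*Step 2: Show (i)–(iii).* Let $\Phi^\eta(w,t)$ be the supremum of $\Phi$ over a ball of radius $C\eta$ around $(w,t)$. On a cell, the sum in (ii) is at most
$$T=\sum_{i\le n_{j-1}}\Phi^\eta(W_i',U_i/a')+\sum_{n_{j-1}<i\le n_j}\Phi^\eta(W_i',U_i/a')_+.$$
By independence and Riemann integrability, for small $\eta$ and large $j$,
$$\log Ee^T\le n_j\delta'^da'f_X(x')\Big\{\iint(e^\Phi-1)+\varepsilon\Big\}.$$
Markov's inequality gives (ii), since $n\delta_n^da_n=O(\ell_n)$.

The sum in (iii) is at most $T=\sum_{i\le n_j}\mathbb I\{W_i'\in2\mathbb W\}\log_+(2\alpha'/U_i)$. For each $\lambda\in(0,1)$, $\log Ee^{\lambda T}\le C_\lambda k'=o(\ell')$, which gives (iii). Part (i) follows from the first domination, applied to $\pm Kg$, and Bernstein's inequality, since $n\delta_n^d/\ell_n\to\infty$.

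*Step 3: Show (iv).* We use the following bound. Let $\mathcal G$ be a class of centered functions, bounded by $C$, with second moments at most $\eta v$. Suppose that for each $t\in(0,1]$ it is covered by $Ct^{-C}$ brackets of squared $L^2$ size $tv$. Then, for $y\ge\log(e/\eta)$,
$$\Pr\Big\{\max_{n\le N}\sup_{g\in\mathcal G}\Big|\sum_{i\le n}g(X_i,U_i)\Big|>C'(\sqrt{N\eta vy}+y)\Big\}\le C'e^{-y},$$
where $C'$ depends only on $C$. This combines the expectation bound of van der Vaart and Wellner (1996, Lemma 3.4.2), the concentration inequality of Talagrand (1996), and the maximal inequality of Montgomery-Smith (1993).

Let $\psi$ be Lipschitz on $\mathbb W$ and zero outside. Take for $\mathcal G$ the functions
$$\psi(W)\big[\mathbb I\{U\le\alpha(1+\gamma h(W))\}-\alpha(1+\gamma h(W))\big]-\psi(W')\big[\mathbb I\{U\le\alpha'\}-\alpha'\big],$$
where $(x,\delta,\alpha)$ ranges over the cell and $0\le\gamma\le\eta$. If $(x/\delta',\delta/\delta',\alpha/\alpha',\gamma)$ varies in a box of side $t$, the oscillation of these functions has second moment at most $Ct\delta'^d\alpha'$. So the bound applies with $v=C\delta'^d\alpha'$.

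With $y=2\ell'$, all the partial sums are at most $C\sqrt\eta\,k'\gamma'$, except with probability $O(e^{-2\ell'})$. Comparing $\gamma=\gamma_n$ with $\gamma=0$ proves the second claim. For the first claim, take $\psi=Kg$ and $\gamma=0$. By Bernstein's maximal inequality, the partial sums of the primed term exceed $(1+\varepsilon)\|Kg\|_2k'\gamma'$ in absolute value with probability at most $2e^{-(1+\varepsilon)\ell'}$ for large $j$. ∎

**First order condition.** Put $\lambda_n(w)=\Lambda_n(w,\Delta_n(w))$. The subgradient condition for (2.1) supplies numbers $t_i$ such that
$$\mathbb I\{U_i<\alpha_n\lambda_n(W_i)\}\le t_i\le\mathbb I\{U_i\le\alpha_n\lambda_n(W_i)\},\qquad\sum K_ig(W_i)(t_i-\alpha_n)=0\quad(g\in\Pi). \tag{A.1}$$
Let $\nu_n$ put mass $K_it_i/k_n$ at $W_i$.

All upper bounds below are deterministic on the event of Lemma 1. By part (i), every path has a subsequence along which $\nu_n$ converges weakly to some $\nu\in\mathcal M$. We may also assume that either $\Delta_n\to p$, or $\|\Delta_n\|\to\infty$ and $\Delta_n/\|\Delta_n\|\to p_\infty$. To exclude the second case it suffices to show
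$$p_\infty\le0\text{ on }\mathbb W,\qquad\nu\{p_\infty<0\}=0. \tag{A.2}$$
Indeed, (A.2) gives $\int Kp_\infty=\int p_\infty\,d\nu=0$, and hence $p_\infty=0$.

**Tilted laws.** Let $\zeta_n\ge-1$ be a function on $\mathbb W\times[0,1/\alpha_n]$, extended by zero, with $\sup_w\alpha_n|\int\zeta_n(w,t)dt|\to0$. Define
$$\frac{dQ_n}{dP}=\frac{1+\zeta_n(W,U/\alpha_n)}{1+\alpha_n\int\zeta_n(W,t)\,dt}.$$
The law of $X$ is unchanged. Using $\log z\ge1-1/z$, the Kullback–Leibler divergence satisfies
$$n\,\mathrm{KL}(Q_n,P)\le(1+o(1))\,k_n\iint H(1+\zeta_n,1)\,dw\,dt. \tag{A.3}$$
Also
$$G_n(w,v):=\frac{Q_n\{V\le v\,|\,W=w\}}{\alpha_n}=(1+o(1))\int_0^{\Lambda_n(w,v)}(1+\zeta_n(w,t))\,dt. \tag{A.4}$$

The next lemma adapts the mixture argument of minimax detection theory (Ingster and Suslina, 2003), mixing over sample sizes as well as locations.

**Lemma 2.** *Let $E_n=E_{n,x}$ be events depending symmetrically on the first $n$ observations. Suppose that $\limsup n\,\mathrm{KL}(Q_n,P)/\ell_n<1$ and $Q_n^{\otimes n}(E_n)\to1$ along all paths. Then, $P$-almost surely, there is a path along which every $E_n$ occurs.*

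*Proof.* Choose $\varepsilon>0$ and a small neighborhood of $x_0$ on which $n\,\mathrm{KL}\le(1-2\varepsilon)\ell_n$ for large $n$. Let $n_j=\lfloor\exp(j^{1+\varepsilon})\rfloor$. For each $j$, select at least $ce^{\ell_{n_j}}/\log n_j$ centers $x\in\mathbb X_{n_j}$ in this neighborhood with disjoint windows.

Let $L_{j,x}$ be the product of $dQ_{n_j,x}/dP$ over the observations $n_{j-1}<i\le n_j$. Let $\mathbf Q_{j,x}$ be the law of the whole sequence with density $L_{j,x}$. Since $\ell_n=O(\log n)$, we have $n_{j-1}\mathrm{KL}\to0$. By Pinsker's inequality, the probabilities of $E_{n_j,x}$ under $\mathbf Q_{j,x}$ and under $Q_{n_j,x}^{\otimes n_j}$ differ by $o(1)$.

Under $\mathbf Q_{j,x}$, the mean of $(\log L_{j,x})_+$ is at most $(1-2\varepsilon)\ell_{n_j}+1$. So, for large $j$ and a small enough neighborhood,
$$\mathbf Q_{j,x}\big\{E_{n_j,x},\ L_{j,x}\le e^{(1-\varepsilon)\ell_{n_j}}\big\}\ge\varepsilon/2.$$

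Now $\sum_{j,x}e^{-(1-\varepsilon)\ell_{n_j}}\ge c\sum_jj^{-(1-\varepsilon^2)}=\infty$. For each $J$ we can therefore choose finitely many weights $0\le\omega_{j,x}\le e^{-(1-\varepsilon)\ell_{n_j}}$, with $j\ge J$, that sum to one. Put $\bar L=\sum\omega_{j,x}L_{j,x}$.

Under $\mathbf Q_{j,x}$, every other likelihood ratio has mean one. For different $j$ this follows from independence. For disjoint windows, it holds because the two one-observation densities satisfy $qq'=q+q'-1$. Markov's inequality gives
$$\mathbf Q_{j,x}\{E_{n_j,x},\ \bar L\le1+4/\varepsilon\}\ge\varepsilon/4.$$
Averaging with the weights, we obtain $(1+4/\varepsilon)\Pr\{\bigcup_{j\ge J}\bigcup_xE_{n_j,x}\}\ge\varepsilon/4$.

Thus infinitely many of the events occur with positive probability. By the Hewitt–Savage law this probability is one. Finally, shrink the neighborhood along a sequence. ∎

**Lemma 3.** *Let $b$ be a continuous function on $\mathbb W$, or $b\equiv\infty$. Suppose that:*

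* *$G_n\to G$ almost everywhere on $\{v<b(w)\}$, boundedly on compact subsets;*
* *$\min(1,k_n)G_n\to\infty$ on $\{v>b(w)\}$;*
* *either $k_n\to\infty$ or $G=0$.*

*Fix a polynomial $q_0<b$ and define*
$$\Psi(q)=\int K(w)\int_{q_0(w)}^{q(w)}\{G(w,v)-1\}\,dv\,dw\quad\text{if }q\le b\text{ on }\mathbb W,$$
*and $\Psi(q)=\infty$ otherwise. If $\Psi(q)>\Psi(p)$ whenever $\|q-p\|=\eta$, then with $Q_n^{\otimes n}$-probability tending to one every minimizer satisfies $\|\Delta_n-p\|<\eta$.*

*Proof.* The polynomial $\Delta_n$ minimizes the convex function
$$\Psi_n(q)=k_n^{-1}\sum K_i\int_{q_0(W_i)}^{q(W_i)}(\mathbb I\{V_i\le v\}-\alpha_n)\,dv.$$
The $\alpha_n$ term converges by the law of large numbers. Split the rest according to the sign of $q-q_0$. Each part is $\pm k_n^{-1}$ times a sum of bounded nonnegative iid terms, and the variance of that sum is at most $C$ times its mean.

Hence $\Psi_n(q)\to\Psi(q)$ in probability if $q<b$ on $\mathbb W$, and $\Psi_n(q)\to\infty$ if $q>b$ somewhere. Such $q$ are dense in $\Pi$. The limit $\Psi$ is convex, lower semicontinuous and finite on an open set. For such a limit, convergence on a dense set implies epi-convergence, and minimizers approach $\arg\min\Psi$ when that set is nonempty and bounded (Rockafellar and Wets, 1998, 7.17, 7.32 and 7.33). Apply this along almost surely convergent subsequences. ∎

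In the attainment arguments below we fix one target $p$. A countable dense set of targets then suffices, because the set of limits is closed.

### A.2. Proof of Theorem 1

For use in Theorem 5, we allow a bias. Suppose only that
$$|\gamma_n^{-1}\{\Lambda_n(w,v)-1\}-v|\le B(w)+o(1)$$
for each $v$, where $B\ge0$ is continuous.

*Step 1: Upper bound.* Let $q_n\to q$, and let $t_i'$ satisfy the inequalities in (A.1) with $q_n$ in place of $\Delta_n$. Apply Lemma 1 (iv) with $\psi=Kg_\pm$ and $h=q\pm(B+\eta)$, and let $\eta\downarrow0$. Uniformly over bounded sets of $g\in\Pi$,
$$\Big|\frac1{k_n\gamma_n}\sum K_ig(W_i)(t_i'-\alpha_n)-Z_n(g)-\int Kgq\Big|\le\int K|g|B+o(1). \tag{A.5}$$

Suppose $\|\Delta_n\|>M$ along a path. Put $q_n=M\Delta_n/\|\Delta_n\|$, and pass to a subsequence with $q_n\to q$. Since $q_n(w)$ lies between $0$ and $\Delta_n(w)$, we can choose $t_i'$ with $q_n(W_i)(t_i'-t_i)\le0$. Then (A.1) and (A.5), with $g=q_n$, give
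$$\int Kq^2\le\|Kq\|_2+\int K|q|B.$$
This is false for large $M$, so $\Delta_n$ is bounded. If $\Delta_n\to p$, then (A.1) and (A.5) give
$$\Big|Z_n(g)+\int Kgp\Big|\le\int K|g|B+o(1). \tag{A.6}$$
For $B=0$, Lemma 1 (iv) now shows $p\in S_1$.

*Step 2: Attainment.* Let $p\in S_1$. By the Riesz representation, $\int Kgp=\int K^2gg_0$ for all $g\in\Pi$ and some $g_0\in\Pi$ with $\|Kg_0\|_2\le1$. After shrinking $p$ slightly, the inequality is strict.

Take $\zeta_n=-\gamma_nKg_0\mathbb I\{t\le1\}$. The right side of (A.3) is $(\|Kg_0\|_2^2+o(1))\ell_n$. Under $Q_n$, the mean of $Z_n(g)$ tends to $-\int K^2gg_0$, and its variance is $O(1/\ell_n)$. Lemma 2 and (A.6) show that $p$ is a limit of $\Delta_n$. ∎

### A.3. Proof of Theorem 2

Let $\bar v=1/\xi$ if $\xi>0$, and $\bar v=\infty$ otherwise.

*Step 1: Boundedness.* Let $\psi$ be continuous on $\mathbb W$. Suppose $\lambda_n$ converges uniformly on the support of $\psi$ to a finite continuous $\lambda$. By (A.1), eventually $k_n\int\psi\,d\nu_n\le\sum\Phi(W_i,U_i/\alpha_n)$, where
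$$\Phi=K\psi_+\mathbb I\{t\le\lambda+\eta\}-K\psi_-\mathbb I\{t\le\lambda-\eta\}.$$
Lemma 1 (ii), followed by $\eta\downarrow0$, gives
$$\int\psi\,d\nu-\int(e^{K\psi}-1)\lambda\le r. \tag{A.7}$$

If instead $\psi\le0$ and $\lambda_n\to\infty$ uniformly on its support, the same argument gives (A.7) for every constant $\lambda>0$. This forces $\psi=0$. Thus $\lambda_n$ cannot diverge uniformly on a ball.

If $\|\Delta_n\|\to\infty$, it follows that $p_\infty\le0$. On compact subsets of $\{p_\infty<0\}$ we have $\lambda_n\to0$. Then (A.7) with arbitrarily large $\psi\ge0$ gives $\nu\{p_\infty<0\}=0$. This proves (A.2).

*Step 2: Limits lie in $S_2$.* Let $\Delta_n\to p$. By Step 1, $\{p\ge\bar v\}$ contains no ball. So $p\le\bar v$, and $O=\{p<\bar v\}$ has full Lebesgue measure in $\mathbb W$.

Inequality (A.7) holds with $\lambda=\Lambda(p)$ for continuous $\psi$ with compact support in $O$. By Lusin's theorem, it extends to bounded measurable $\psi$ with such support. Large multiples of indicators of null sets show that $\nu$ is absolutely continuous on $O$. Write $d\nu=Kh\,dw$ there.

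Take for $\psi$ truncations of $K^{-1}\log(h/\Lambda(p))$, with $\psi=0$ where $h=\Lambda(p)=0$. The integrands $K\psi h-(e^{K\psi}-1)\Lambda(p)$ are nonnegative and converge to $H(h,\Lambda(p))$. Fatou's lemma gives (3.2).

*Step 3: Attainment.* Let $(p,\nu,h)$ satisfy (3.2). Then $p\le\bar v$ and $p\not\equiv\bar v$. Let $\nu_0$ be the restriction of $\nu$ to $\{p=\bar v\}$. The set $\{h>0\}$ has positive measure. Otherwise $\nu=\nu_0$, which would give $\bar v<\infty$ and $\int K(\bar v-p)=0$.

Put $z=h/\Lambda(p)-1$, with $z=0$ where $\Lambda(p)=0$, and
$$G(w,v)=\Lambda(v)+z(w)\min\{\Lambda(v),\Lambda(p(w))\}.$$
This function is nondecreasing in $v$ and equals $h(w)$ at $v=p(w)$. It is strictly increasing at that point when $h(w)>0$. Define $\Psi$ as in Lemma 3 with $b=\bar v$. Since $\nu\in\mathcal M$, for $q\le\bar v$ we have
$$\Psi(q)-\Psi(p)=\int K\int_{p(w)}^{q(w)}\{G(w,v)-h(w)\}\,dv\,dw+\int(p-q)\,d\nu_0.$$
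Both terms are nonnegative, and the first is positive if $q\ne p$. So $p$ is the unique minimizer.

Now let
$$z_\varepsilon=(1-\varepsilon)z\,\mathbb I\{z\le1/\varepsilon,\ \Lambda(p)\le1/\varepsilon\},\qquad\zeta_n=z_\varepsilon\mathbb I\{t\le\Lambda(p)\}.$$
By convexity of $H(\cdot,1)$ and (3.2), the right side of (A.3) is at most $(1-\varepsilon+o(1))\ell_n$. By (A.4), Lemma 3 applies with $z_\varepsilon$ in place of $z$. Call the resulting criterion $\Psi_\varepsilon$.

We have $\int Kh\le1$ and $\lambda\le C\{h+H(h,\lambda)\}$, so $K|h-\Lambda(p)|$ is integrable. By dominated convergence, $\Psi_\varepsilon$ is $\Psi$ plus a term that tends to zero locally uniformly as $\varepsilon\downarrow0$. For any $\eta>0$ and small $\varepsilon$, therefore, $\Psi_\varepsilon(q)>\Psi_\varepsilon(p)$ on $\|q-p\|=\eta$. Lemmas 2 and 3 give a limit of $\Delta_n$ within $\eta$ of $p$. ∎

### A.4. Proof of Theorem 3

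*Step 1: Upper bound.* We first show that whenever $r_n\to\infty$ and $h\ge0$ is continuous,
$$\lambda_n\ge r_nh\ \text{ along a path}\quad\Longrightarrow\quad\int h\le1. \tag{A.8}$$
Use Lemma 1 (ii) with $a_n=\ell_n/(n\delta_n^d)$ and $\Phi=-MK\,\mathbb I\{t\le(1-\eta)h/f_X(x_0)\}$. Eventually every observation that contributes has $t_i=1$. So the sum is at least $-Mk_n(1+o(1))=o(\ell_n)$. Thus $(1-\eta)\int h(1-e^{-MK})\le1$, and (A.8) follows.

If $\|\Delta_n\|\to\infty$, then (A.8) gives $p_\infty\le0$. Also $\lambda_n$ eventually vanishes on compact subsets of $\{p_\infty<0\}$, so (A.2) holds.

If $\Delta_n\to p$, then (A.8) with $h=(p_+^a-\eta)_+$ and $\eta\downarrow0$ gives $\int p_+^a\le1$. As before, $\nu\{p<0\}=0$. Hence $p\in S_3$.

*Step 2: Attainment.* Let $p\in S_3$, with cubature formula $\nu$. Replace $p$ by $(1-\eta)(p+\eta')$, where $\eta'>0$ is small relative to $\eta$. We may then assume that $\int p_+^a<1$ and that $p>0$ on the support of $\nu$.

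Take $\zeta_n=-\mathbb I\{t\le r_np_+^a\}$. The right side of (A.3) is $(\int p_+^a+o(1))\ell_n$. Lemma 3 applies with $b=p_+$ and $G=0$. Indeed, $G_n$ eventually vanishes on compact subsets of $\{v<b\}$, while $G_n/r_n\to v^a-b^a>0$ on $\{v>b\}$.

For $q\le p_+$, the polynomial $g=p-q$ is nonnegative on $\{p>0\}$, and
$$\Psi(q)-\Psi(p)=\int Kg=\int g\,d\nu\ge0.$$
Equality forces $g=0$ under Assumption G. It also forces $g=0$, without that assumption, if $p>0$ on all of $\mathbb W$. Lemmas 2 and 3 complete the proofs of (i) and (ii).

*Step 3: Show (iii).* Suppose $\nu$ and $g\ne0$ violate Assumption G.

If $m\le1$, a local minimum of $g$ on $\mathbb W$ is global. So $g\ge0$, which contradicts $\int Kg=0$.

If $d=1$, the support of $\nu$ is finite, and its interior points are zeros of $g$ of even order. Multiply the factors $(w-w_i)^2$ for interior support points and $1\mp w$ for support points $\pm1$. The product is a nonzero, nonnegative element of $\Pi$ with $\nu$-integral zero, again a contradiction.

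In general, let $\mathbf z(w)$ be the vector of monomials of degree at most $m$. By Carathéodory's theorem, $\int K\mathbf z=\sum_{i\le\dim\Pi}c_i\mathbf z(w_i)$ with each $w_i$ in the support of $\nu$. Each $w_i$ lies in the relative interior of a face of $\mathbb W$, possibly $\mathbb W$ itself. Both $g$ and its derivatives along that face vanish at $w_i$.

So $\int K\mathbf z$ is a critical value of the map $(c_i,w_i)_i\mapsto\sum c_i\mathbf z(w_i)$, with each $w_i$ restricted to its face. There are finitely many choices of faces, and by Sard's theorem the critical values form a null set. This set is a cone, so its section at zeroth moment one is also null. ∎

### A.5. Proof of Theorem 4

*Step 1: Two common facts.* Let $\psi\ge0$ be continuous. Then, with $0/0=0$,
$$\lambda_n\le e^{-r_n\psi}\text{ on }\{\psi>0\}\ \text{ along a path}\quad\Longrightarrow\quad\int\frac\psi K\,d\nu\le1. \tag{A.9}$$
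Indeed, $t_i>0$ implies $\log_+(\alpha_n/U_i)\ge r_n\psi(W_i)$. Lemma 1 (iii) gives $\int\psi/(K+\eta)\,d\nu_n\le1+o(1)$. Let $n\to\infty$ and then $\eta\downarrow0$.

For bounded $h,\psi\ge0$, consider the tilt
$$\zeta_n=h\,e^{r_n\psi}\,\mathbb I\{t\le e^{-r_n\psi}\}. \tag{A.10}$$
Since $H(1+\zeta,1)\le\zeta\log(1+\zeta)$, the right side of (A.3) is at most $(\int h\psi+o(1))\ell_n$.

*Step 2: Upper bound in (i).* If $\|\Delta_n\|\to\infty$, then (A.8) gives $p_\infty\le0$. Also (A.9) applies to every $\psi\ge0$ with compact support in $\{p_\infty<0\}$. This proves (A.2). If $\Delta_n\to p$, then (A.8) gives $p\le0$. Applying (A.9) with $\psi=(|p|-\eta)_+$ and letting $\eta\downarrow0$ gives $p\in S_4$.

*Step 3: Attainment in (i).* Let $p\in S_4$, with cubature formula $\nu$. Let $\nu_1$ be the restriction of $\nu$ to $\{p<0\}$. Small negative constants belong to $S_4$, so we may assume $p\ne0$. After shrinking $p$, we have $\int|p|/K\,d\nu_1<1$. In particular $\nu_1\{K=0\}=0$.

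Fix a small $\eta>0$ and a much smaller $\eta'>0$. Restrict $\nu_1$ to a large compact subset of $\{K>0\}$, and spread its mass over small cubes. This produces a bounded $h_0\ge0$ such that
$$\int(h_0+\eta)|p|<1,\qquad\Big|\int g\,d\nu_1-\int Kh_0g\Big|\le\eta'\|g\|\quad(g\in\Pi).$$
Use (A.10) with $h=h_0+\eta$ and $\psi=|p|$. By (A.4), Lemma 3 applies with $b=0$ and $G=h\,\mathbb I\{v>p(w)\}$. For $q\le0$ and $g=q-p$,
$$\Psi(q)-\Psi(p)=\int Khg_+-\int Kg.$$
Since $g\le0$ on $\{p=0\}$, we have $\int Kg\le\int g\,d\nu_1\le\int Kh_0g_++\eta'\|g\|$.

If $\Psi(q)\le\Psi(p)$, it follows that $\int Kg\ge0$ and $\eta\int Kg_+\le\eta'\|g\|$. Hence $\int K|g|\le2\eta'\|g\|/\eta$, which forces $g=0$ when $\eta'/\eta$ is small. Lemmas 2 and 3 show that $p$ is a limit.

*Step 4: Upper bound in (ii).* Suppose $\|\Delta_n\|\ge e^{vr_n}$ along a path, where $v>0$. By (A.8), $g=-p_\infty$ is nonnegative. For $0<v'<v$, (A.9) applies to every $0\le\psi\le v'/\xi$ with compact support in $\{g>0\}$. Hence $\int_{\{g>0\}}K^{-1}d\nu\le\xi/v$, and
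$$\int Kg=\int g\,d\nu\le\frac\xi v\max_{\mathbb W}Kg.$$
Thus $v\le\xi/\kappa$.

*Step 5: Attainment in (ii).* Let $0<v<v'<\xi/\kappa$, and let $g$ attain the minimum defining $\kappa$. Choose a bounded $h\ge0$, concentrated near a maximizer of $Kg$, with $\int Khg>\int Kg$ and $v'\int h<\xi$.

Use (A.10) with $\psi=v'/\xi$. Since $k_n\to\infty$, in $Q_n^{\otimes n}$-probability
$$k_n^{-1}\sum K_ig(W_i)\,\mathbb I\{U_i\le\alpha_ne^{-r_nv'/\xi}\}\to\int Khg>\int Kg.$$
If $\|\Delta_n\|\le e^{vr_n}$, then for large $n$ all the observations counted here have $t_i=1$. This contradicts (A.1), since $g\ge0$. So every minimizer has $\|\Delta_n\|>e^{vr_n}$ with probability tending to one, and Lemma 2 applies. ∎

### A.6. Proof of Theorem 5

*Step 1: Show (i).* Since $s>m$, the integral constraint defining $A$ is finite, convex and continuously differentiable in $p$. Its feasible set is a compact neighborhood of zero. Let $p_*$ be a maximizer and put
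$$\Gamma=\operatorname{sign}(p_*)(|p_*|-L|w|^s)_+.$$
This function has compact support, and $\|\Gamma\|_2=1$. Enlarge $\mathbb W$ to contain its support, which does not affect the preceding proofs.

The Lagrange condition is $\int\Gamma p=\beta D^up(0)$ for all $p\in\Pi$. Taking $p=p_*$ gives
$$\beta A=1+L\int|\Gamma||w|^s.$$
The bounded weight $K=\Gamma/p_*\ge0$ therefore has equivalent kernel $K_u=\Gamma/\beta$, and
$$\|K_u\|_2+L\int|K_u||w|^s=A.$$
The left side is invariant under multiplication of $K$ by a positive constant, and it is continuous under $L^2$ approximation of $K$. So it is below $A'$ for some kernel satisfying Assumption K.

Under a law in $\mathcal P$, take $\pi_n(w)=T_{\alpha_n}(x_0+\delta_nw)$ and $\sigma_n=\gamma_n\sigma(\alpha_n)$. Since $\gamma_n=\delta_n^s$, the hypothesis of Section A.2 holds with $B(w)=L|w|^s$. Now (A.6) with $g=g_u$, together with Lemma 1 (iv), proves (i).

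*Step 2: A random law in $\mathcal P$.* Fix $\varepsilon\in(0,1)$ with $(1-\varepsilon)A\ge A'$. Choose a smooth $\chi:(0,\infty)\to[0,1]$ with compact support such that
$$\chi(1)=1,\qquad\int_0^\infty\{(t\chi(t))'\}^2dt\le1+\varepsilon.$$
For this, let $t\chi(t)$ equal $t$ on most of $(0,1]$ and then descend slowly to zero.

Let $n_j=\lfloor\exp(j^{1+\varepsilon})\rfloor$, and write $\alpha_j,\delta_j,\ell_j$ for the values at $n_j$. With independent fair signs $\omega_j$, define
$$\theta_\alpha(x)=\log\alpha+\sum_{j\ge j_0}\omega_jb_j(x)\chi(\alpha/\alpha_j),\qquad b_j(x)=(1-\varepsilon)\delta_j^s\,\Gamma\Big(\frac{x-x_0}{\delta_j}\Big).$$
For large $j_0$, the terms are supported on disjoint intervals $I_j$ of levels, and $\alpha\,\partial_\alpha\theta_\alpha(x)=1+O(\delta_j^s)$ on $I_j$. So $\theta$ is a conditional quantile function, the first condition of $\mathcal P$ holds, and $\sigma(\alpha)\to1$. The second condition follows from $|\Gamma-p_*|\le L|w|^s$. Moreover,
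$$D^u\theta_{\alpha_j}(x_0)=\mathbb I\{u=0\}\log\alpha_j+\omega_j(1-\varepsilon)A\,\delta_j^{s-|u|}. \tag{A.11}$$

Let $P_0$ be the law without the sum. Relative to $P_0$, one observation has density $\prod_jq_{j,\omega_j}$. The factor $q_{j,\pm}$ equals one unless $e^Y\in I_j$, and it preserves the conditional probability of that event. On that event, a change of variables gives
$$q_{j,\pm}=1\mp b_j(X)\,(t\chi)'(e^Y/\alpha_j)+O(b_j(X)^2).$$
Since $n_j\alpha_j\delta_j^{2s+d}f_X(x_0)=2\ell_j$,
$$n_jE_0(q_{j,\pm}-1)^2\le\{2(1-\varepsilon)^2(1+\varepsilon)+o(1)\}\,\ell_j. \tag{A.12}$$

*Step 3: Infinitely many signs are missed.* Let $L_{j,\pm}$ be the product of $q_{j,\pm}$ over $i\le n_j$, and put
$$R_j=\frac{\min(L_{j,+},L_{j,-})}{L_{j,+}+L_{j,-}}.$$
Define $L_{j,\pm}'$ and $R_j'$ in the same way from the observations $n_{j-1}<i\le n_j$.

By (A.12), under $P_0$ each $\log L_{j,\pm}'$ has mean at least $-\{(1-\varepsilon)^2(1+\varepsilon)+o(1)\}\ell_j$ and variance $O(\ell_j)$. Both therefore exceed $-(1-\varepsilon)\ell_j$ with probability tending to one. Under the joint law of signs and data, it follows that
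$$ER_j'=\tfrac12E_0\min(L_{j,+}',L_{j,-}')\ge c\,j^{-(1-\varepsilon^2)}.$$
The $R_j'$ are independent, since they use disjoint blocks and the conditional law of $R_j'$ depends only on $\omega_j$. They are bounded, so $\sum R_j'=\infty$ a.s.

Given the signs, consider the likelihood ratio of $-\omega_j$ against $\omega_j$ from the first $n_{j-1}$ observations. By (A.12) and subadditivity of the squared Hellinger distance, its square root differs from one by $O(\ell_jn_{j-1}/n_j)$ in mean square. This is summable, so the ratio tends to one a.s. Hence $\sum R_j=\infty$ a.s.

Let $\mathcal F_j$ be generated by the first $n_{j+1}$ observations and the signs up to $\omega_j$. The event
$$E_j=\big\{\omega_j(\hat T_{n_j}-\mathbb I\{u=0\}\log\alpha_j)\le0\big\}$$
belongs to $\mathcal F_j$. The likelihood factorizes over $j$, so the posterior odds of $\omega_j$ given $\mathcal F_{j-1}$ are $L_{j,+}/L_{j,-}$. Thus $\Pr\{E_j|\mathcal F_{j-1}\}\ge R_j$.

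By Lévy's conditional Borel–Cantelli lemma, $E_j$ occurs infinitely often a.s. By (A.11), $\mathcal E(\hat T)\ge(1-\varepsilon)A$ a.s. Fubini's theorem supplies a fixed sequence of signs for which the same is true. ∎
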